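# The Entropy of a Gaussian Delay PUF at Every Rényi Order

Claude

*Autonomous unpublished manuscript*

**Abstract:** A delay-based physically unclonable function (PUF) is commonly modelled as the Boolean function $x\mapsto\operatorname{sign}(w\cdot x)$ on $\{-1,1\}^n$, with independent standard Gaussian weights. Its entropies have been estimated by simulation for $n\le10$, and the cost of such simulations has motivated faster Rényi entropy estimators. We determine these entropies as $n\to\infty$ in this noiseless model. The Shannon entropy is $n^2-n\log_2n+O(n)$ bits. For each fixed order above one, including collision entropy and min-entropy, we obtain a formula with additive error $o(1)$. These entropies have order $n\log n$ and are governed by just $2n$ functions. The transition between the two regimes occurs at order $\alpha$ with $\alpha-1\sim(\log_2n)/(2n)$. The Shannon bound follows from a general inequality for signs of Gaussian vectors. That inequality also gives the logarithmic asymptotics of the number of polynomial threshold functions of every degree up to $(1/2-\gamma)n$, for fixed $\gamma>0$.

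**Keywords:** Rényi entropy; collision probability; physically unclonable functions; threshold functions

## 1. Introduction

### 1.1. Motivation and Background

A PUF is a circuit whose answers depend on random manufacturing variations. In the Gaussian delay model [1–3], a device is a vector $w\sim\mathcal N(0,I_n)$. It answers a *challenge* $x\in\{-1,1\}^n$ with

$$f_w(x)=\operatorname{sign}(w\cdot x).$$

Let $q(f)=\mathbf P[f_w=f]$. We study

$$P_\alpha=\sum_fq(f)^\alpha,\qquad \mathsf H_\alpha=\frac{\log_2P_\alpha}{1-\alpha},\tag{1}$$

with the usual limits at $\alpha=0,1,\infty$. Here $\mathsf H_0$ counts the possible behaviours of a device, and $\mathsf H_1$ measures the information in its answers. The entropy $\mathsf H_2$ gives the chance that two devices behave identically, and $\mathsf H_\infty$ gives the best chance of guessing a device outright.

This distribution is a motivating application of Skorski's adaptive birthday estimator [4]. For an integer order $d\ge2$, that estimator uses a number of samples governed by $P_d^{-1/d}$. It was proposed for PUFs because their collision entropy appears small compared with the logarithm of the alphabet size. Our aim is to compute the quantities that such experiments try to measure.

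### 1.2. Related Work

Rioul, Solé, Guilley and Danger [1] showed that $n$ orthogonal challenges give $n$ bits and that further challenges can give more. The choice of challenges that maximizes entropy is studied in [2]. Schaub, Rioul and Boutros [3] used Chow parameters to estimate the entropies for $n\le10$. They found the Shannon entropy close to $\mathsf H_0$, and the collision entropy and min-entropy much lower. To our knowledge, three gaps remain.

1. **Counting does not give Shannon entropy.** Zuev [5] proved $\mathsf H_0\sim n^2$. Kahn, Komlós and Szemerédi [6] refined this to $n^2-n\log_2n+O(n)$ through their work on singular random matrices. These results do not say how probability is shared among the functions.
2. **The challenges are not independent.** The information in perceptron labels is a classical topic in learning theory [7]. Its exact limit is known for a linear number of independent Gaussian challenges [8]. Here there are exponentially many challenges, with many exact linear relations.
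3. **Higher orders depend on very rare devices.** Determining $\mathsf H_2$ turns out to require control of events of probability about $n^{-n/2}$. Statements about typical weights do not suffice.

### 1.3. Our Contribution

For the noiseless Gaussian model and large $n$, we prove the following.

1. **Shannon entropy up to a linear term.** We have $\mathsf H_0-\mathsf H_1=O(n)$. For $n\le M\le2^{n-1}$, the best set of $M$ challenges yields $n\log_2(M/n)+O(n)$ bits.
2. **Every fixed order above one, up to $o(1)$.** The $2n$ *dictators* $\pm x_i$ are the most likely functions. They account for all but an exponentially small fraction of $P_\alpha$.
3. **The transition between these regimes.** A sharp tail bound for $q(f_w)$ gives the leading term of $\mathsf H_\alpha$ uniformly over all orders.

### 1.4. Organization

Section 2 collects standard tools. Section 3 states the results and derives applications. Section 4 concludes, and Appendix A contains the main proofs.

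## 2. Preliminaries

### 2.1. Basic Notation

We write $\log$ for $\log_2$, $\|\cdot\|$ for the Euclidean norm, and $w_A$ for the restriction of $w$ to $A\subseteq[n]$. The letters $c,C$ denote positive constants that may change from line to line. In asymptotic arguments, $n$ is sufficiently large in terms of the fixed parameters.

We ignore the null event that $w\cdot x=0$ for some challenge. Since $\mathbf Ee^{\|w\|^2/4}=2^{n/2}$, for large $n$ we have

$$\mathbf P[\|w\|>\sqrt n\log n]\le n^{-n}.\tag{2}$$

### 2.2. Sign Patterns and Information

**Proposition 1** (Counting Bound [9]). *Given $M\ge m$ vectors $u_i\in\mathbb R^m$, there are at most $(eM/m)^m$ patterns $(\operatorname{sign}(w\cdot u_i))_i\in\{-1,1\}^M$.*

**Proposition 2** (I-MMSE Identity [10]). *Let $W$ be a random vector with finite second moment. Put $W_s=\sqrt s\,W+G$, where $G$ is an independent standard Gaussian vector. Then, in nats,*

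$$I(W;W_S)=\frac12\int_0^S\mathbf E\|W-\mathbf E[W\mid W_s]\|^2\,ds.$$

### 2.3. Convexity and Balancing

**Proposition 3** (Minkowski–Radon [11]). *If a convex body $K\subset\mathbb R^n$ has centroid $0$, then $-K\subseteq nK$.*

**Proposition 4** (Greedy Balancing). *Consider two lists of real numbers. The first has magnitudes at most $a$. The second has magnitudes at most $b$, whose sum is at least $a$. Then signs can be assigned to all the numbers so that their signed sum has magnitude at most $b$.*

**Proof.** Process the first list and then the second, always choosing the sign that opposes the current sum. After the first list, the sum has magnitude at most $a$. During the second it reaches or crosses zero, and from then on its magnitude is at most $b$. □

## 3. Results

### 3.1. Shannon Entropy

Our first result bounds the entropy of Gaussian signs using only pairwise correlations.

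**Theorem 1** (Entropy of Gaussian Signs). *There is an absolute constant $C_0$ with the following property. Let $u_1,\dots,u_M\in\mathbb R^m$ be unit vectors, put $\rho_{ij}=u_i\cdot u_j$, and assume $|\rho_{ij}|<1$ for $i\ne j$. Suppose that $\Lambda>0$ satisfies*

$$\Lambda\ge\frac1{M^2}\sum_{i\ne j}\left(\rho_{ij}^2+\frac{C_0\rho_{ij}^4}{\sqrt{1-\rho_{ij}^2}}\right).\tag{3}$$

*Then, for $w\sim\mathcal N(0,I_m)$, the vector $Y=(\operatorname{sign}(w\cdot u_i))_i$ has Shannon entropy*

$$H(Y)\ge\frac1\Lambda\log\left(1+\frac{\Lambda M}{C_0}\right).\tag{4}$$

**Theorem 2** (Shannon Entropy of PUFs). *Uniformly for $n\le M\le2^{n-1}$, the largest Shannon entropy of the answers to a set of $M$ challenges is $n\log(M/n)+O(n)$. Moreover, uniformly for $0\le\alpha\le1$,*

$$\mathsf H_\alpha=n^2-n\log n+O(n).\tag{5}$$

**Remark 1** (Counting Threshold Functions). The case $\alpha=0$ is the estimate of [6]. We do not use that estimate. Our argument gives a short alternative proof of it that needs no singularity bounds for random matrices.

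### 3.2. Likely Functions Have Small Total Probability

The next lemma says that, with overwhelming probability, many linearly independent challenges are almost orthogonal to $w$.

**Lemma 1** (Nearly Orthogonal Challenges). *Fix $0<\epsilon<1/20$ and put $\delta=2^{-(1-4\epsilon)n}$. For large $n$, with probability at least $1-n^{-(1/2-5\epsilon)n}$, the challenges satisfying $|w\cdot x|\le\delta\|w\|$ span a space of dimension at least $(1-3\epsilon)n$.*

Convexity turns this into a bound on the set of *heavy* functions

$$\mathcal H_\epsilon=\{f:q(f)>2^{-(1-\epsilon)n^2}\}.$$

**Theorem 3** (Tail Bound). *For each fixed $0<\epsilon<1/4$ and all large $n$,*

$$\mathbf P[f_w\in\mathcal H_\epsilon]\le n^{-(1/2-\epsilon)n}.\tag{6}$$

The constant $1/2$ is optimal, because by (7) below the dictators alone have probability $n^{-(1/2+o(1))n}$.

### 3.3. Orders Above One

Each dictator has probability $p_n=\mathbf P[w_1>|w_2|+\dots+|w_n|]$.

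**Theorem 4** (Dictators Dominate). *As $n\to\infty$,*

$$p_n\sim\frac1{2\sqrt2\,e}\left(\frac{2e}{\pi n}\right)^{n/2}.\tag{7}$$

*For large $n$, every function other than a dictator has probability at most $2^{-n/12}p_n$. For each fixed $1<\alpha<\infty$, there is $c_\alpha>0$ such that*

$$P_\alpha=2n\,p_n^\alpha\left(1+O_\alpha(e^{-c_\alpha n})\right).\tag{8}$$

*Consequently,*

$$\mathsf H_\infty=\frac n2\log\frac{\pi n}{2e}+\log(2\sqrt2\,e)+o(1),\qquad \mathsf H_\alpha=\frac{\alpha\mathsf H_\infty-\log(2n)}{\alpha-1}+o(1).$$

The order may also depend on $n$.

**Theorem 5** (All Orders). *Uniformly for $1<\alpha\le\infty$, with $\alpha/(\alpha-1)=1$ at infinity,*

$$\mathsf H_\alpha=(1+o(1))\min\left\{n^2,\ \frac{\alpha}{\alpha-1}\cdot\frac{n\log n}2\right\}.\tag{9}$$

The two expressions meet when $\alpha-1\sim(\log n)/(2n)$. Table 1 summarizes the main cases.

**Table 1.** Entropies of the noiseless Gaussian delay PUF, in bits.

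| Entropy | Prior work | This paper |
|---|---|---|
| $\mathsf H_0$ | $n^2-n\log n+O(n)$ [6] | new proof |
| $\mathsf H_1$ | estimates for $n\le10$ [3] | $n^2-n\log n+O(n)$ |
| $\mathsf H_2$ | estimates for $n\le10$ [3] | $n\log\frac{\pi n}{2e}-\log n+\log(4e^2)+o(1)$ |
| $\mathsf H_\infty$ | estimates for $n\le10$ [3] | $\frac n2\log\frac{\pi n}{2e}+\log(2\sqrt2e)+o(1)$ |

### 3.4. Applications

#### 3.4.1. What Birthday Estimators Measure

**Corollary 1.** *Fix an integer $d\ge2$. Then $P_d^{-1/d}\sim(2n)^{-1/d}/p_n=n^{(1/2+o(1))n}$. Given that $d$ independent devices compute the same function, that function is a dictator with probability $1-O_d(e^{-c_dn})$.*

This is immediate from (8). At constant accuracy and confidence, the estimator of [4] therefore uses $n^{(1/2+o(1))n}$ devices. The bound based on alphabet size is $2^{(1-1/d+o(1))n^2}$, so the saving anticipated in [4] is real. Counting collisions still has superexponential cost: among $o(P_d^{-1/d})$ devices, the expected number of $d$-fold collisions tends to zero.

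#### 3.4.2. Randomness Extraction

**Corollary 2.** *Fix $0<\epsilon<1/4$. For large $n$, universal hashing with an independent public seed extracts $\lfloor(1-2\epsilon)n^2\rfloor$ bits from the truth table of $f_w$, with total variation error at most $2n^{-(1/2-\epsilon)n}$.*

**Proof.** Condition on $f_w\notin\mathcal H_\epsilon$. This changes the law by at most the bound in (6) and gives min-entropy at least $(1-\epsilon)n^2-1$. The leftover hash lemma [12] extracts $\ell$ bits from min-entropy $k$ with error at most $\frac122^{(\ell-k)/2}$. □

Thus collision entropy understates the extractable randomness of this source by a factor of order $n/\log n$.

#### 3.4.3. Non-Gaussian Delays

**Corollary 3.** *Suppose the law of the weight vector has relative entropy $D=o(n\log n)$ with respect to $\mathcal N(0,I_n)$. Then the resulting function has Shannon entropy $(1-o(1))n^2$. This covers independent weights with any fixed common bounded density and finite variance.*

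**Proof.** Let $q'$ be the new law of the function. Data processing gives $D(q'\|q)\le D$ and $q'(\mathcal H_\epsilon)\log(1/q(\mathcal H_\epsilon))\le D+1$. By (6), $q'(\mathcal H_\epsilon)=o(1)$. Hence

$$H(q')=\sum_fq'(f)\log\frac1{q(f)}-D(q'\|q)\ge(1-\epsilon-o(1))n^2$$

for every small fixed $\epsilon$. Proposition 1 gives the upper bound. In the independent case stated, $D=O(n)$. □

#### 3.4.4. Counting Polynomial Threshold Functions

Let $T(n,d)$ count the Boolean functions on $\{-1,1\}^n$ that are signs of polynomials of degree at most $d$. Put $m=\sum_{i\le d}\binom ni$. Baldi and Vershynin [13] proved $(1-C/\log n)^dnm\le\log T(n,d)\le nm$ for $d\le n^{0.9}$. These bounds match asymptotically when $d=o(\log n)$. Theorem 1 reaches linear degrees.

**Corollary 4.** *Fix $0<\gamma<1/2$. Uniformly for $1\le d\le(1/2-\gamma)n$,*

$$\log T(n,d)=(1+o(1))\,m\log(2^n/m).$$

**Proof.** Proposition 1 gives the upper bound. For the lower bound, apply Theorem 1 to the $2^n$ vectors $m^{-1/2}(\prod_{i\in S}x_i)_{|S|\le d}$. By orthogonality of characters, the averages of $\rho^2$ and $\rho^4$ over all pairs are $1/m$ and $\theta/m$. Here

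$$\theta=\mathbf P[|S_1\triangle S_2\triangle S_3|\le d]$$

for independent uniform sets of size at most $d$.

If two points differ in coordinate $i$, the terms indexed by $S\ni i$ and $S\setminus\{i\}$ cancel in their inner product. At least a fraction $1/(2n)$ of the sets contain $i$, so $|\rho|\le1-1/n$. We may therefore take $\Lambda=(1+C_0\sqrt n\,\theta)/m$. Since $2^n/m\to\infty$, it suffices to show $\theta=o(n^{-1/2})$.

For $d\le n^{0.1}$, the three sets are disjoint and of size $d$ except with probability $O(d^2/n)$, which is enough.

For larger $d$, put $p=d/n$. The binomial coefficients decrease geometrically below index $d$. Hence all three sizes exceed $d-\sqrt d$ except with probability $e^{-\Omega_\gamma(\sqrt d)}$. Given such sizes, the symmetric difference has mean size

$$(1-o(1))\,d(3-6p+4p^2)\ge(1+\gamma)d.$$

Two applications of Hoeffding's hypergeometric bound show that its size is at most $d$ with probability $e^{-\Omega_\gamma(d)}$. □

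## 4. Conclusions

In the noiseless Gaussian model, a PUF has almost the largest Shannon entropy that counting permits. Its entropies of fixed order above one are much smaller and reflect only the rare devices in which one delay outweighs all the others combined. This accounts for the separation seen in simulations.

The results are asymptotic, and we have not made the thresholds on $n$ explicit. The quadratic entropy uses exponentially many noiseless answers, so it should not be read as a key length for noisy hardware. The coefficient of the linear term in $\mathsf H_1$ remains open.

## Appendix A. Proofs

### Appendix A.1. Proof of Theorem 1

We reveal $w$ gradually through Gaussian noise and show that, at each resolution, $Y$ helps to estimate the part still hidden. We work in nats, since (4) does not depend on the base.

Let $G$ be an independent standard Gaussian vector. For $s>0$, put $\sigma=(1+s)^{-1/2}$ and $Z=\sigma(\sqrt s\,w+G)$. Then

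$$w=\sqrt{1-\sigma^2}\,Z+\sigma\xi,$$

where $Z$ and $\xi$ are independent standard Gaussian vectors. Given $Z$, observing $Y$ reduces the minimum mean squared error for $w$ by $\sigma^2J(\sigma)$, where

$$J(\sigma)=\mathbf E\|\mathbf E[\xi\mid Z,Y]\|^2.$$

Since $Y$ is a function of $w$, we have $H(Y)\ge I(Y;Z)=I(w;Z)-I(w;Z\mid Y)$. Apply Proposition 2 to $w$ and to each of its conditional laws given $Y$. Letting $s\to\infty$ and changing variables gives

$$H(Y)\ge\int_0^1J(\sigma)\frac{d\sigma}\sigma.\tag{A1}$$

**A test vector.** For independent standard normal variables $z,g$, define

$$y=\operatorname{sign}(\sqrt{1-\sigma^2}\,z+\sigma g),\qquad b(z,g)=(y-\mathbf E[y\mid z])\,\mathbf 1\{|z|\le\sigma\}.$$

If $\varphi$ is the standard normal density, then

$$\beta:=\mathbf E[bg]=\mathbf E\left[2\varphi\!\left(\frac{z\sqrt{1-\sigma^2}}\sigma\right)\mathbf 1\{|z|\le\sigma\}\right]\ge4\varphi(1)^2\sigma.$$

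The vector $V=\sum_ib(Z\cdot u_i,\xi\cdot u_i)u_i$ is a function of $(Z,Y)$, and $\mathbf E[\xi\cdot V]=M\beta$. By Cauchy–Schwarz,

$$J(\sigma)\ge M^2\beta^2/\mathbf E\|V\|^2.\tag{A2}$$

**Its second moment.** We have $\mathbf E\|V\|^2=\sum_{i,j}\rho_{ij}k(\rho_{ij})$, where $k(\rho)$ is the expected product of $b$ at two $\rho$-correlated standard Gaussian points of $\mathbb R^2$.

The Hermite expansion gives $k(\rho)=\sum_lk_l\rho^l$, where $k_l\ge0$ is the squared norm of the degree-$l$ component of $b$. Only odd degrees occur, because $b$ is odd. Also $k_1=\beta^2$, because $\mathbf E[bz]=0$.

Using $|b|\le2\cdot\mathbf 1\{|z|\le\sigma\}$ and bounding Gaussian densities by their maxima, we obtain

$$k(1)\le\frac{C\beta^2}\sigma,\qquad |k(\rho)|\le\frac{C\beta^2}{\sqrt{1-\rho^2}}\quad(|\rho|<1).$$

For $|\rho|\le1/2$, positivity of the coefficients gives $\rho k(\rho)-\beta^2\rho^2\le8\rho^4k(1/2)$. For $|\rho|>1/2$, use the preceding bound directly. In both cases,

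$$\rho k(\rho)\le\beta^2\left(\rho^2+\frac{C_0\rho^4}{\sqrt{1-\rho^2}}\right).$$

With $C_0$ large enough, (A2) yields $J(\sigma)\ge(\Lambda+C_0/(M\sigma))^{-1}$. Integrating in (A1) proves (4). □

### Appendix A.2. Proof of Theorem 2

Keep one challenge from each pair $\{x,-x\}$. The answers to these $2^{n-1}$ challenges determine $f_w$.

For two distinct challenges chosen uniformly from this set, put $\rho=x\cdot x'/n$. Then $|\rho|$ is distributed as the absolute mean of $n$ independent signs, conditioned to be less than one. Therefore

$$\mathbf E\rho^2\le\frac1n,\qquad\mathbf E\rho^4\le\frac3{n^2},\qquad\mathbf P[|\rho|>1/2]\le2e^{-n/8},\qquad1-\rho^2\ge\frac1n.$$

For a uniformly random set of $M$ of these challenges, scaled to unit length, the right side of (3) thus has expectation at most $\Lambda=1/n+C/n^2$. Some set meets this bound. By Theorem 1, its entropy is at least

$$(n-C)\log\left(1+\frac M{C_0n}\right)\ge n\log(M/n)-O(n),$$

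where we used $\log M\le n$. Proposition 1 gives the matching upper bound, even for the logarithm of the support size. Taking $M=2^{n-1}$ and using $\mathsf H_1\le\mathsf H_\alpha\le\mathsf H_0$ proves (5). □

### Appendix A.3. Proof of Lemma 1

We use Fourier analysis of signed sums, as in work on random number partitioning [14]. The separated tuples below are a version of the dissociated sets used to study large Fourier coefficients [15].

Put

$$t_0=n^{-\epsilon},\qquad F_A(t)=\prod_{i\in A}\cos^2(tw_i),\qquad\operatorname{sinc}u=\frac{\sin u}u.$$

#### Appendix A.3.1. High Frequencies Carry Little Energy

**Lemma A1.** *Fix $K>0$, and let $A\subseteq[n]$ have size at least $(1-3\epsilon)n$. For large $n$, the probability that both $\|w\|\le\sqrt n\log n$ and*

$$\int_{|t|\ge t_0}F_A(t)\operatorname{sinc}^2(\delta t)\,dt>n^{-K}\tag{A3}$$

*is at most $n^{-(1/2-4\epsilon)n}$.*

**Proof.** Let $j=\lceil2(\log n)/\epsilon\rceil$. Since $3^j$ is polynomial in $n$, we can fix $K'$ with $2n3^jn^{-K'}\le n^{-K}/4$.

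*Step 1: a uniform bound.* For $|t|\ge t_0$, the density of $tw_1$ modulo $\pi$ is at most $C/t_0$. Hence $\mathbf E\cos^{2s}(tw_1)\le C/(t_0\sqrt s)$. Markov's inequality with $s=\lceil n^{1-\epsilon}\rceil$ gives

$$\mathbf P[F_A(t)\ge n^{-K'}/2]\le(2n^{K'})^s\left(Cn^{-1/2+3\epsilon/2}\right)^{|A|}\le2^{O(n)}n^{-(1/2-3\epsilon)n}.$$

When $\|w\|\le\sqrt n\log n$, the function $F_A$ is $(n\log n)$-Lipschitz. Take a union bound over a grid of spacing $n^{-K'-2}$. Under the norm bound, this gives

$$F_A(t)\le n^{-K'}\quad\text{for all }t_0\le|t|\le8^n,\tag{A4}$$

outside an event of probability $2^{O(n)}n^{-(1/2-3\epsilon)n}$.

*Step 2: the integral.* Let $\omega$ be the measure with density $\operatorname{sinc}^2(\delta t)$ on $t_0\le|t|\le8^n$. Its mass is at most $\pi/\delta$. Frequencies beyond $8^n$ contribute at most $2^{1-n}$ to (A3), so (A3) implies $\int F_A\,d\omega\ge n^{-K}/2$.

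Call $(t_1,\dots,t_l)$ *separated* if $|\sum_ra_rt_r|\ge n$ for every nonzero $a\in\{-1,0,1\}^l$. Define

$$X=\int_{\text{separated}}\ \prod_{r=1}^jF_A(t_r)\,d\omega^{\otimes j}.$$

Expanding the cosines shows that each separated $j$-tuple satisfies

$$\mathbf E\prod_{r=1}^j\cos^2(t_rw_1)\le2^{-j}(1+2^je^{-2n^2}).$$

By independence of the weights,

$$\mathbf EX\le2(\pi2^{-|A|}/\delta)^j\le2(\pi2^{-\epsilon n})^j.$$

Now suppose that (A3) and (A4) hold. For a separated tuple of length $l<j$, the points that fail to extend it lie in $3^l$ intervals of length $2n$. These intervals have $F_A\,d\omega$-mass at most $n^{-K}/4$. Integrating one coordinate at a time gives $X\ge(n^{-K}/4)^j$. By Markov's inequality, this has probability at most

$$2(4\pi n^K2^{-\epsilon n})^j\le n^{-n}.$$

Adding the two exceptional probabilities proves the lemma. □

#### Appendix A.3.2. Finding a Good Shift

Consider the kernels

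$$\psi(u)=\frac{\mathbf 1\{|u|\le\delta\}}{2\delta},\qquad\psi_0(u)=\frac{\sin(t_0u)}{\pi u}.$$

Their Fourier transforms are $\operatorname{sinc}(\delta t)$ and $\mathbf 1\{|t|\le t_0\}$. For $|A|\ge(1-2\epsilon)n$ and $i,l\in A$, put

$$R_{il}(z)=\mathbf E_x\left[x_ix_l\,(\psi-\psi_0)(w_A\cdot x+z)\right],$$

where $x$ is uniform on $\{-1,1\}^A$. The set of *bad shifts*

$$\mathcal B_A=\{z:\max_{i,l}|R_{il}(z)|>n^{-3}\}$$

depends only on $w_A$.

We have $|\mathbf E_x[x_ix_le^{\mathrm itw_A\cdot x}]|^2\le F_{A\setminus\{i,l\}}(t)$. Take $K=9+2/\epsilon$. If (A3) fails for every set $A\setminus\{i,l\}$, Plancherel's theorem gives $\int R_{il}^2\le\delta^2+n^{-K}$. In that case $\mathcal B_A$ has Lebesgue measure $|\mathcal B_A|\le2n^{8-K}\le n^{-2/\epsilon}$.

We discard four events.

**(a)** The norm $\|w\|$ exceeds $\sqrt n\log n$. This is covered by (2).

**(b)** Fewer than $2\epsilon n$ weights have magnitude at least $n^{-1/2+\epsilon}$. This has probability at most $2^nn^{-(1/2-\epsilon)(1-2\epsilon)n}$.

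**(c)** Some $A$ as above has $|\mathcal B_A|>n^{-2/\epsilon}$. Outside (a), this has probability at most $2^nn^{-(1/2-4\epsilon)n}$ by Lemma A1.

**(d)** There are $A$ with $|\mathcal B_A|\le n^{-2/\epsilon}$, a set $B\subseteq A^c$ of size $\lceil\epsilon n\rceil$, and $y\in\{-1,1\}^{A^c}$ such that all the numbers

$$z_i=w_{A^c}\cdot y-2y_iw_i,\qquad i\in B,$$

lie in $\mathcal B_A$. To bound this event, fix $A,B,y$ and the weights outside $B$. The affine map from $(y_iw_i)_{i\in B}$ to $(z_i)_{i\in B}$ has determinant of magnitude $(|B|-2)2^{|B|-1}\ge1$. Thus $(z_i)$ has density at most one, and (d) has probability at most $8^nn^{-2n}$.

Together these events have probability at most $n^{-(1/2-5\epsilon)n}$. Fix $w$ outside them.

By (a), only $o(n)$ weights exceed $n^\epsilon/3$ in magnitude. Let $L$ be their index set. By (b), we can choose a set $B$ of $\lceil\epsilon n\rceil$ indices with

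$$n^{-1/2+\epsilon}\le|w_i|\le n^\epsilon/3.$$

Set $A=[n]\setminus(L\cup B)$, so that $|A|\ge(1-2\epsilon)n$. Since $\|w_B\|_1\ge\sqrt n\log n$, Proposition 4 supplies $y$ with $|w_{A^c}\cdot y|\le n^\epsilon/3$. By (c) and (d), flipping one sign in $B$ gives $y'$ such that

$$z=w_{A^c}\cdot y'\notin\mathcal B_A,\qquad|z|\le n^\epsilon.$$

#### Appendix A.3.3. From a Good Shift to Large Rank

Fourier inversion gives

$$\mathbf E_x\psi_0(w_A\cdot x+z)=\frac1{2\pi}\int_{-t_0}^{t_0}\cos(tz)\prod_{i\in A}\cos(tw_i)\,dt\ge\frac c{\sqrt n\log n}.$$

Indeed, every cosine here has argument of magnitude at most one, and the product is at least $1/2$ when $|t|\le1/(\sqrt n\log n)$.

Let $\Pi$ be the projection in $\mathbb R^A$ onto the orthogonal complement of the sign vectors with $|w_A\cdot x+z|\le\delta$. Let $r$ be its rank. For uniform $x$, the variable $x^\top\Pi x$ has mean $r$ and variance at most $2r$. Since $|\psi_0|\le t_0$, $|\Pi_{il}|\le1$ and $z\notin\mathcal B_A$,

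$$0=\mathbf E_x\left[x^\top\Pi x\,\psi(w_A\cdot x+z)\right]\ge\frac{cr}{\sqrt n\log n}-n^{-\epsilon}\sqrt{2r}-\frac1n.$$

This forces $r<\epsilon n$. The corresponding challenges $(x,y')$ therefore span at least $(1-3\epsilon)n$ dimensions. Their inner products with $w$ have magnitude at most $\delta$, and $\|w\|\ge1$ because (b) was excluded. □

### Appendix A.4. Proof of Theorem 3

Apply Lemma 1 with $\epsilon_1=\epsilon/8$, and put $r=\lceil(1-3\epsilon_1)n\rceil$. Call a vector *good* if it satisfies the conclusion of that lemma. This property depends only on its direction.

Fix $f$ with $q(f)>0$. Let $K$ be the intersection of the unit ball $B^n$ with the closed cone of weights representing $f$. Then $q(f)=\operatorname{vol}K/\operatorname{vol}B^n$. Let $g$ be the centroid of $K$. The set

$$K'=g+\left(1-\frac1{2n}\right)(K-g)$$

has at least half the volume of $K$.

Suppose that $K'$ contains a good vector $u$. For $v\in K-g$, Proposition 3 gives $\pm v/n\in K-g$, so $u\pm v/(2n^2)\in K$. No challenge takes strictly opposite signs at these two points. Hence

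$$|v\cdot x|\le2n^2|u\cdot x|\quad\text{for every challenge }x.$$

Thus $K-g$ lies in a ball of radius $2$ and in $r$ slabs $|v\cdot x|\le2n^2\delta$ with linearly independent integer normals. The Gram determinant of these normals is at least one. Therefore $\operatorname{vol}K\le(4n^2\delta)^r4^{n-r}$. Since $\operatorname{vol}B^n\ge(2/\sqrt n)^n$,

$$q(f)\le n^{3n}\delta^r\le2^{-(1-8\epsilon_1)n^2}.$$

Consequently, if $f\in\mathcal H_\epsilon$, then $K'$ has no good vector. At least half the probability of each heavy function therefore comes from weights that are not good. Summing gives $q(\mathcal H_\epsilon)\le2n^{-(1/2-5\epsilon_1)n}$, which implies (6). □

### Appendix A.5. Proof of Theorem 4

#### Appendix A.5.1. The Probability of a Dictator

The vector $(w_2/w_1,\dots,w_n/w_1)$ has the Cauchy density $\Gamma(n/2)\pi^{-n/2}(1+\|u\|^2)^{-n/2}$. Let $U$ be uniform in the unit $\ell_1$-ball of $\mathbb R^{n-1}$. Then

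$$p_n=\frac{\Gamma(n/2)}{2\pi^{n/2}}\cdot\frac{2^{n-1}}{(n-1)!}\cdot\mathbf E(1+\|U\|^2)^{-n/2}.\tag{A5}$$

We can write $|U_i|=E_i/(E_1+\dots+E_n)$ with independent unit exponentials. Thus $n\|U\|^2\to2$ in probability, and the expectation tends to $1/e$ by bounded convergence. Stirling's formula gives (7).

#### Appendix A.5.2. Two Kinds of Weights

Put $k=\lceil\sqrt n\rceil$ and $\eta=n^{-1/8}$. Let $S$ index the $k$ weights of largest magnitude, and let $T=[n]\setminus S$. Every weight in $T$ has magnitude at most

$$b=n^{-1/4}\|w\|.$$

Call $w$ *concentrated* if $\|w_T\|_1\le(1+\eta)\|w\|$, and *spread* otherwise. Split $q(f)=q_{\rm c}(f)+q_{\rm s}(f)$ accordingly.

A variable is *relevant* if $f$ depends on it. The function determines the sign of each relevant weight. By symmetry, when bounding $q_{\rm c}(f)$ or $q_{\rm s}(f)$ we may assume that these signs are positive. Let $I$ be the set of irrelevant variables.

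**Lemma A2.** *We have $\sum_fq_{\rm c}(f)\le e^{o(n)}p_n$. For large $n$, every non-dictator satisfies $q_{\rm c}(f)\le2^{-n/11}p_n$.*

**Proof.** For concentrated $w$, we have $\|w_T\|^2\le b\|w_T\|_1\le2\eta^2\|w\|^2$. Hence $w_T$ lies in the $\ell_1$-ball of radius $R=(1+2\eta)\|w_S\|$.

Put $m=n-k$. Take a union bound over $S$, condition on $w_S$, and bound the density of $w_T$ by $(2\pi)^{-m/2}$. Since $\mathbf E\|w_S\|^m=2^{m/2}\Gamma(n/2)/\Gamma(k/2)$ for fixed $S$,

$$\sum_fq_{\rm c}(f)\le\binom nk\left(\frac{2(1+2\eta)}{\sqrt\pi}\right)^m\frac{\Gamma(n/2)}{m!\,\Gamma(k/2)}=e^{o(n)}p_n.\tag{A6}$$

The last step uses (A5) and $k\log n=o(n)$.

Now suppose $f_w=f$. Every signed sum of the relevant weights has magnitude greater than $\|w_I\|_1$. For each relevant $j$, two such sums have opposite signs and differ by $2w_j$. Hence $\|w_I\|_1\le w_j$. An odd Boolean function other than a dictator has at least three relevant variables, so

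$$\|w_I\|_1\le\|w_S\|/\sqrt3\le0.58R.$$

We claim that, for fixed $S$ and $w_S$, these restrictions leave at most a fraction $2^{-m/10}$ of the $\ell_1$-ball. If $T$ contains at least $m/10$ relevant variables, their prescribed signs prove the claim.

Otherwise $h=|T\cap I|>0.9m$. For a uniform point of the ball, the sum of $h$ given coordinate magnitudes, divided by $R$, is distributed as the $h$-th order statistic of $m$ uniform variables. The fraction is therefore at most

$$\mathbf P[\operatorname{Bin}(m,0.58)\ge0.9m]\le e^{-2(0.32)^2m}\le2^{-m/10}.$$

Inserting this factor in (A6) completes the proof. □

**Lemma A3.** *Fix $0<\epsilon\le1/200$. For large $n$, every $f\in\mathcal H_\epsilon$ satisfies $q_{\rm s}(f)\le n^{-0.54n}$.*

**Proof.** Put two relevant variables in the same class if interchanging them preserves $f$. Let $s$ be the number of classes.

*Case 1: $s\ge n/20$.* Different classes have different Chow parameters $\mathbf E_x[f(x)x_i]$. Indeed, if $w_i\ge w_j$, changing $(x_i,x_j)$ from $(-1,1)$ to $(1,-1)$ never decreases $f$. The two parameters are equal only if this change never affects $f$.

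Permuting one representative from each class therefore produces $s!$ different functions of equal probability. All belong to $\mathcal H_\epsilon$. By Theorem 3,

$$q(f)\le n^{-(1/2-\epsilon)n}/s!\le n^{-0.54n}.$$

*Case 2: $s<n/20$.* Let $w$ be spread and represent $f$. Form disjoint *items* as follows. Each irrelevant variable $i$ is an item of value $|w_i|$. Within each class, pair the largest weight with the smallest, the second largest with the second smallest, and so on. Each pair $\{i,j\}$ is an item of value $|w_i-w_j|$.

Choose a median index $j(Q)$ in each class $Q$. The total value of the items is

$$D=\|w_I\|_1+\sum_Q\sum_{i\in Q}|w_i-w_{j(Q)}|.\tag{A7}$$

Consider a group of items with total value $v$. Fix signs for all variables outside the group, and let $z$ be their weighted sum. Give opposite signs to the two members of each pair in the group. Neither the orientations of these pairs nor the signs of the irrelevant variables affect $f$. These choices realize both $z+v$ and $z-v$. Hence

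$$v\le|z|.\tag{A8}$$

Put $L=\|w_T\|_1>(1+\eta)\|w\|$. Each item contributes at most $2b\le\eta L/4$ to $L$. Greedy packing therefore divides the items into at most $5/\eta$ groups, each contributing at most $\eta L/2$.

After removing any one group, the remaining weights in $T$ have total magnitude at least $(1-\eta/2)L\ge\|w\|$. By Proposition 4, the variables outside the group can be signed so that $|z|\le b$. By (A8), every group has value at most $b$. Thus

$$D\le5b/\eta=5n^{-1/8}\|w\|.$$

Outside the event in (2), we get $D\le\Delta:=5n^{3/8}\log n$. There are at most $2^n$ choices of median indices. For each choice, condition on the weights at those indices. By (A7), the other $n-s$ weights lie in a translated $\ell_1$-ball of radius $\Delta$. Hence

$$q_{\rm s}(f)\le n^{-n}+2^n\frac{(2\Delta)^{n-s}}{(n-s)!}\le n^{-(\frac58\cdot\frac{19}{20}-o(1))n}\le n^{-0.54n}.\qquad□$$

#### Appendix A.5.3. Summing the Contributions

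Fix $\alpha>1$ and take $\epsilon=\min\{1/200,(\alpha-1)/50\}$. Recall that $p_n=n^{-(1/2+o(1))n}$. We have

$$\sum_{f\notin\mathcal H_\epsilon}q(f)^\alpha\le2^{-(\alpha-1)(1-\epsilon)n^2}.$$

Theorem 3 and Lemma A3 give

$$\sum_{f\in\mathcal H_\epsilon}q_{\rm s}(f)^\alpha\le n^{-(1/2-\epsilon)n-0.54(\alpha-1)n}\le n^{-\alpha n/2-(\alpha-1)n/50}.$$

Lemma A2 gives

$$\sum_{f\text{ not a dictator}}q_{\rm c}(f)^\alpha\le e^{o(n)}2^{-(\alpha-1)n/11}p_n^\alpha.$$

Each bound is exponentially small relative to $p_n^\alpha$. Since $q^\alpha\le2^{\alpha-1}(q_{\rm c}^\alpha+q_{\rm s}^\alpha)$, this proves (8).

With $\epsilon=1/200$, the same lemmas show that every non-dictator satisfies

$$q(f)\le\max\left\{2^{-(1-\epsilon)n^2},\ 2^{-n/11}p_n+n^{-0.54n}\right\}\le2^{-n/12}p_n.$$

The entropy formulas now follow from (1) and (7). □

### Appendix A.6. Proof of Theorem 5

The case $\alpha=\infty$ is in Theorem 4. For finite $\alpha$, the upper bound follows from $\mathsf H_\alpha\le\mathsf H_0\le n^2$ and $P_\alpha\ge p_n^\alpha$.

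Fix a small $\epsilon>0$. For large $n$, Theorem 3 gives, simultaneously for all $\alpha>1$,

$$P_\alpha\le2^{-(\alpha-1)(1-\epsilon)n^2}+n^{-\alpha(1/2-\epsilon)n}.$$

Writing $h_\alpha$ for the minimum in (9), we obtain

$$\mathsf H_\alpha\ge(1-2\epsilon)h_\alpha-\frac1{\alpha-1}.$$

For $\alpha\ge1+1/n$, the last term is $o(h_\alpha)$ uniformly. For $1<\alpha<1+1/n$, we have $h_\alpha=h_{1+1/n}=n^2$, and monotonicity gives $\mathsf H_\alpha\ge\mathsf H_{1+1/n}$. Letting $\epsilon\to0$ completes the proof. □
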